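# A Short Proof of Finite Convergence of the Outer Approximation Method for the Minimum Maximal Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamamoto and Zenke proved that their outer approximation method finds the minimum value of a maximal flow in finitely many iterations, provided that the capacities are positive integers, a nonzero flow exists, and no directed path leads from the sink to the source. We give a short proof of this theorem for the same algorithm under the same assumptions. Each iteration that does not stop either lowers an integer upper bound on the optimal value or adds a new constraint of the flow polytope. The proof bounds the number of iterations and admits every tolerance $\varepsilon\in(0,1)$. It also shows that two further linear programs yield an optimal flow.

**Keywords:** Network flow, minimum maximal flow, gap function, outer approximation, finite convergence.

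## 1. Introduction

Consider a directed network with a source $s$, a sink $t$, $m$ other nodes, $n$ arcs and a capacity vector $c$. Let $A$ be the node-arc incidence matrix with the rows of $s$ and $t$ removed, and let $d$ be the row of $s$, whose entries are $+1$ on the arcs leaving $s$, $-1$ on the arcs entering $s$, and $0$ elsewhere. The *flows* are the points of the polytope
$$X=\{\,x\in\mathbb R^n \mid Ax=0,\ 0\le x\le c\,\},$$
and the *value* of a flow $x$ is $dx$.

**Definition 1.1** *A flow $x$ is* maximal *if $y\in X$ and $y\ge x$ imply $y=x$. Writing $X_M$ for the set of maximal flows, the* minimum maximal flow problem *is*
$$(mmF)\qquad \mu=\min\{\,dx\mid x\in X_M\,\}.$$

This paper gives a simpler proof of the main result of Yamamoto-Zenke [12, Theorem 4.10]: their outer approximation method (OA method) computes $\mu$ in finitely many iterations.

The problem is $\mathcal{NP}$-hard and goes back to Shi-Yamamoto [8]. Gotoh-Thoai-Yamamoto [3] and Shigeno-Takahashi-Yamamoto [9] combine local and global search, Muu-Shi [7] use D.C. optimization, and Lu-Mizuno-Shi [6] use mixed integer programming. The OA method adapts the general scheme described in Horst-Tuy [5], and an earlier version of it is in [11].

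The closest work is [12] itself, and we know of no other proof of its theorem. The proof there has four components:

- an exact penalty theorem, obtained from linear programming duality and the inverses of totally unimodular bases;
- a comparison of $(mmF)$ with a perturbed problem;
- the connectedness of $X_M$, quoted from multiobjective optimization;
- a termination argument in two phases. The first shows that feasibility cuts eventually cease. The second follows the vertices returned by local search until the outer polytope misses $X_M$.

We replace the first two components by one lemma, proved by pushing flow around a single cycle. We prove in a few lines the only consequence of connectedness that is needed. We replace the two phases by a direct count, which does not depend on the progress made by local search.

Several ideas are retained from [12]. These are passing from a nearly maximal flow to a maximal flow above it, stopping on the strength of the integrality of $\mu$, and observing that only $2m+n$ feasibility cuts exist. No result of [12] is assumed.

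The hypotheses, in force throughout, are those of [12].

**Assumption 1.2**

(i) *The capacities are positive integers.*

(ii) *$X\ne\{0\}$.*

(iii) *The network has no directed path from $t$ to $s$.*

Besides elementary properties of polytopes and concave functions, we use two textbook facts. First, with integer capacities the vertices of $X$ are integer vectors (Hoffman-Kruskal [4]). Second, every arc in the support of a nonnegative circulation lies on a directed cycle within that support (Ahuja-Magnanti-Orlin [1, Chapter 3]).

Assumption 1.2 (iii) gives
$$dx\ge0\quad\text{for all }x\in X. \tag{1.1}$$
Indeed, the set of nodes reachable from $t$ omits $s$ and has no outgoing arc, so its net inflow, which equals $dx$, is nonnegative.

Section 2 proves two lemmas on the extended gap function. Section 3 states the algorithm and proves the theorem. Section 4 recovers an optimal flow and mentions a remaining question.

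We write $e$ for the row vector of ones, $x^+$ for the componentwise positive part of $x$, and $P_V$ for the vertex set of a polytope $P$. The symbols $[v,w]$, $(v,w]$ and $(v,w)$ denote closed, half-open and open segments. We put $X(\eta)=\{\,x\in X\mid dx\le\eta\,\}$.

## 2. The Extended Gap Function

The *extended gap function* of Yamamoto-Zenke [12, 13] is
$$\bar g(x)=\max\{\,e(y-x)-n\,e(x-y)^+\mid y\in X\,\},\qquad x\in\mathbb R^n. \tag{2.1}$$
This is formula (2.2) of [12], with the penalty vector $ne$ used there and with the slack variables eliminated. It extends the gap function of optimization over an efficient set (see Benson [2]). The maximand is jointly concave in $(x,y)$, and $X$ is compact and convex. Hence $\bar g$ is finite and concave on $\mathbb R^n$, and so continuous.

The first lemma contains all that we need of [12, Theorem 2.1]. Its proof is the familiar cycle-canceling argument.

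**Lemma 2.1** *Let $x\in X$, and let $y$ attain the maximum in (2.1). Then $y\in X_M$, $y\ge x$, and*
$$\bar g(x)=e(y-x)\ge d(y-x). \tag{2.2}$$
*In particular, $\bar g\ge0$ on $X$, a flow $x$ is maximal if and only if $\bar g(x)=0$, and $\bar g(0)\ge1$.*

Proof: Suppose that $y_h<x_h$ for some arc $h$. Identify $s$ with $t$, so that $y-x$ becomes a circulation. After reversing the arcs on which it is negative, we find a directed cycle through $h$ in its support. The signed incidence vector $\chi\in\{0,\pm1\}^n$ of this cycle satisfies $A\chi=0$ and $\chi_h=-1$, and each nonzero $\chi_j$ has the sign of $y_j-x_j$.

For small $\delta>0$, the point $y-\delta\chi$ lies componentwise between $x$ and $y$, so it is a flow. Replacing $y$ by it lowers $ey$ by $\delta e\chi<\delta n$, and lowers the penalty $n\,e(x-y)^+$ by at least $\delta n$. This contradicts the choice of $y$. Thus $y\ge x$.

On flows $y'\ge x$ the maximand equals $e(y'-x)$. Therefore $y$ is maximal, and (2.2) follows from $e\ge d$. If $x$ is maximal, then $y=x$ and $\bar g(x)=0$. If $\bar g(x)=0$, then $x=y$ is maximal. Finally, $\bar g(0)=\max\{ey\mid y\in X\}\ge1$, because $X$ has a nonzero integer vertex. □

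For $v\in X_M\cap X_V$, let $N_M(v)$ be the set of maximal flows among the vertices of $X$ adjacent to $v$. The next lemma is known from multiobjective linear programming (see Steuer [10]). We derive it from Lemma 2.1.

**Lemma 2.2**

(i) *The smallest face of $X$ containing a maximal flow lies in $X_M$. Consequently $\mu$ is attained at a vertex and is an integer.*

(ii) *If $w\in X_M\cap X_V$ and $X_M\neq\{w\}$, then $N_M(w)\ne\emptyset$.*

Proof: (i) On that face, $\bar g$ is concave and nonnegative and vanishes at a relative interior point. Hence it vanishes on the whole face. So $X_M$, which is nonempty by Lemma 2.1, is a union of faces, and $d$ attains its minimum over $X_M$ at a vertex.

(ii) Take $x\in X_M\setminus\{w\}$ and put $x^j=w+(x-w)/j$ for $j=1,2,\dots$. Lemma 2.1 gives maximal flows $y^j\ge x^j$ with $e(y^j-x^j)=\bar g(x^j)\to\bar g(w)=0$, so $y^j\to w$. Also $y^j\ne w$, since $w\ge x^j$ would give $w\ge x$, contrary to the maximality of $x$.

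One of the finitely many faces making up $X_M$ contains infinitely many $y^j$, and hence contains $w$ as well. This face has an edge at $w$, whose other end belongs to $N_M(w)$. □

## 3. Outer Approximation Method for $(mmF)$

### 3.1. Local search

The procedure $\mathrm{LS}(w)$ of [12] takes a maximal flow $w$ and works as follows.

⟨0⟩ Let $v$ be a vertex minimizing $d$ over the smallest face of $X$ containing $w$.

⟨1⟩ Let $v'$ minimize $d$ over $N_M(v)$. If $dv'\ge dv$, return $v$. Otherwise set $v:=v'$ and repeat this step.

The algorithm calls LS only when $X_M$ has more than one point. By Lemma 2.2, every $v$ visited is then a maximal flow with $N_M(v)\ne\emptyset$. No vertex is visited twice, so LS returns a point of $X_M\cap X_V$. We need nothing else about it.

### 3.2. The algorithm and its finite convergence

Fix $\varepsilon\in(0,1)$. By a *feasibility cut* we mean one of the $2m+n$ inequalities in the system
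$$Ax\le0,\qquad -Ax\le0,\qquad x\le c.$$
The following is the algorithm of [12, Section 4.3], with its step labels. For each incumbent $\bar x^k$ we abbreviate
$$u_k=\lceil d\bar x^k\rceil .$$

**OA method for $(mmF)$**

- ⟨0⟩ Choose $w^0\in X_M\cap X_V$. If $N_M(w^0)=\emptyset$, stop and return $dw^0$. Otherwise set $\bar x^0:=\mathrm{LS}(w^0)$, $\zeta:=\max\{ex\mid x\in X(u_0-1)\}$, $k:=0$ and
$$P^0:=\{\,x\ge0\mid ex\le\zeta,\ dx\le u_0-1\,\}.$$
- ⟨k⟩ Let $v^k$ minimize $\bar g$ over $P^k_V$.
  - ⟨k1⟩ If $d\bar x^k=0$ or $\bar g(v^k)>0$, stop and return $u_k$. Otherwise take $x^k_\varepsilon\in(0,v^k)$ with $\bar g(x^k_\varepsilon)=\varepsilon$.
  - ⟨k2⟩ If $x^k_\varepsilon\in X$, take $x^k\in(0,v^k]$ with $\bar g(x^k)=0$.
    - ⟨k2.1⟩ If $x^k\in X$, set $z^k:=\mathrm{LS}(x^k)$ and take $z^k_\varepsilon\in(0,z^k)$ with $\bar g(z^k_\varepsilon)=\varepsilon$. Let $\bar x^{k+1}$ be whichever of $x^k_\varepsilon$ and $z^k_\varepsilon$ has the smaller value. Form $P^{k+1}$ by adding $dx\le u_{k+1}-1$ to $P^k$.
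    - ⟨k2.2⟩ If $x^k\notin X$, set $\bar x^{k+1}:=x^k_\varepsilon$. Form $P^{k+1}$ by adding to $P^k$ both $dx\le u_{k+1}-1$ and a feasibility cut violated by $v^k$.
  - ⟨k3⟩ If $x^k_\varepsilon\notin X$, set $\bar x^{k+1}:=\bar x^k$. Form $P^{k+1}$ by adding to $P^k$ a feasibility cut violated by $v^k$.
  - ⟨k4⟩ Compute $P^{k+1}_V$, increase $k$ by one and go to ⟨k⟩.

**Remark 3.1** The test $d\bar x^k=0$ is understood to be made as soon as $\bar x^k$ is known, since in that case $X(u_k-1)$ is empty and no polytope is needed. In [12] the points $x^k_\varepsilon$, $z^k_\varepsilon$ and $x^k$ are specified as boundary points of $\{\bar g\ge\alpha\}$, with $\alpha=\varepsilon$ or $\alpha=0$. This boundary is $\{\bar g=\alpha\}$, because $\bar g$ is concave and $\bar g(0)>\alpha$.

**Theorem 3.2** *Suppose that Assumption 1.2 holds and $\varepsilon\in(0,1)$. However the choices in the OA method are made, every step can be executed, and the method stops and returns $\mu$. It stops either in Step 0 or at an iteration*
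$$k\le d\bar x^0-\mu+2m+n .$$

Proof: If $N_M(w^0)=\emptyset$, then $X_M=\{w^0\}$ by Lemma 2.2 (ii), and $dw^0=\mu$. Assume from now on that $N_M(w^0)\ne\emptyset$.

(invariants) Every incumbent is a flow with $\bar g(\bar x^k)\le\varepsilon$. So (2.2) gives a maximal flow of value at most $d\bar x^k+\varepsilon<u_k+1$. Since $\mu$ is an integer,
$$\mu\le u_k. \tag{3.1}$$
We shall also see by induction that, as long as $d\bar x^k\neq0$,
$$X(u_k-1)\subseteq P^k\subseteq\{\,x\ge0\mid dx\le u_k-1\,\}. \tag{3.2}$$
This holds for $k=0$ by construction. Assume it at iteration $k$.

(correctness) If $d\bar x^k=0$, then $0\le\mu\le u_k=0$ by (1.1) and (3.1). Otherwise $u_k\ge1$, so $0\in P^k$ and $v^k$ exists. If $\bar g(v^k)>0$, then $\bar g>0$ on all of $P^k$ by concavity. Thus $X(u_k-1)$ contains no maximal flow, so $\mu>u_k-1$, and (3.1) gives $\mu=u_k$.

(progress) If the method does not stop, then $\bar g(0)>\varepsilon>0\ge\bar g(v^k)$, so $x^k_\varepsilon$ and $x^k$ exist by continuity. In Step k2.1, $x^k$ is maximal by Lemma 2.1, so LS applies, and $z^k_\varepsilon$ exists because $\bar g(z^k)=0$. We make two observations.

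(a) *Step k2 gives $u_{k+1}\le u_k-1$.* Indeed, $x^k_\varepsilon\in[0,v^k]\subseteq P^k$, so $d\bar x^{k+1}\le dx^k_\varepsilon\le u_k-1$.

(b) *In Steps k2.2 and k3 the required cut exists, and it has not been added before.* In both steps some point of $[0,v^k]$ lies outside $X$. As $X$ is convex and contains $0$, we get $v^k\notin X$. Since $v^k\ge0$, it violates a feasibility cut. Since $v^k\in P^k$, it satisfies all the cuts added earlier.

Feasibility cuts hold on $X$, and $u_{k+1}\le u_k$, so (3.2) carries over to $k+1$.

(finiteness) By (a) and (3.1), Step k2 is executed at most $u_0-\mu$ times, and $u_0=d\bar x^0$ because $\bar x^0$ is a vertex. By (b), Step k3 is executed at most $2m+n$ times. Every iteration that does not stop executes one of these two steps. □

**Remark 3.3** In [12] the tolerance is taken from $(0,1/\delta_s)$, where $\delta_s$ is the number of arcs leaving $s$. This interval lies in $(0,1)$ when $\delta_s\ge1$. When $\delta_s=0$, every flow has value zero by (1.1), and the method stops before it uses $\varepsilon$. Thus Theorem 4.10 of [12] is covered in full.

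## 4. Further Works

Section 5 of [12] notes that the method may end without an optimal flow, and lists finding one as further work. The two lemmas above settle this.

**Corollary 4.1** *Under the hypotheses of Theorem 3.2, let the method stop at iteration $k$. Let $y$ attain the maximum in (2.1) for $x=\bar x^k$, and let $z$ be a vertex minimizing $d$ over the smallest face of $X$ containing $y$. Then $z$ is an optimal solution of $(mmF)$.*

Proof: By Lemmas 2.1 and 2.2 (i), $z$ is a maximal flow, and
$$\mu\le dz\le dy\le d\bar x^k+\varepsilon<u_k+1=\mu+1 .$$
Since $dz$ and $\mu$ are integers, they are equal. □

Both $y$ and $z$ are found by linear programming; the face is obtained by fixing the coordinates of $y$ that are at a bound. If the method stops in Step 0, then $w^0$ is itself optimal.

Theorem 3.2 bounds the number of iterations and not the running time, since each iteration examines the vertices of $P^k$. Moreover, the bound depends on the capacities through $d\bar x^0-\mu$. We do not know whether the number of iterations is bounded by a polynomial in $m$ and $n$ alone.
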